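\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KInf}{\mathcal{K}_\infty}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE\bf A short proof of input-to-state stabilization\\ of linear systems under data-rate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Zamani and Yang: a stabilizable linear system with $n_x$ states can be made input-to-state stable (ISS) by transmitting one of $N^{n_x}+2$ symbols per state sample, provided that the integer $N>1$ exceeds the $\infty$-norm of the open-loop transition matrix over one sampling period.
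No bound on the disturbance is known to the sensor or the controller.
We use a different strategy, in which the estimation error evolves independently of the feedback.
A single Lyapunov function, the weighted geometric mean of two bounds on this error, covers both zooming in and zooming out.
ISS then follows from a one-step inequality, without estimating capture times or dividing trajectories into stages.
The proof also yields power-law gains and exponential decay of the effect of the initial state.
\end{abstract}

\section{Introduction}\label{sec:intro}
When a feedback loop is closed over a digital channel, the controller learns only finitely many bits about the state per unit time; see \cite{Nair2007} for a survey.
Convergence to the origin is nevertheless possible if the quantizer adapts.
Its range can be shrunk and enlarged (zooming) \cite{BrockettLiberzon2000}, and centering the range at a prediction of the state lowers the data rate needed \cite{Hespanha2002,Liberzon2003,TatikondaMitter2004}.

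A disturbance of unknown size can push the state out of the range at any time, and the natural objective is then input-to-state stability (ISS) \cite{Sontag1989}.
Liberzon and Ne\v{s}i\'c \cite{LiberzonNesic2007} achieved ISS with a fixed-center quantizer.
Sharon and Liberzon \cite{SharonLiberzon2012} did so at a lower data rate, using a moving center, an odd number of cells per dimension, and a separate mode for detecting escapes.
Building on a practical ISS result for switched systems \cite{YangLiberzon2018}, Zamani and Yang \cite{ZamaniYang2026} recently removed both this mode and the parity restriction.
The sampled-data analyses in these works follow the trajectory through successive stages of zooming in and out.
In \cite{ZamaniYang2026}, a quadratic Lyapunov function handles the former, capture-time estimates handle the latter, and nine lemmas are assembled by comparison-function arguments.

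This paper proves the main theorem of \cite{ZamaniYang2026}, with the same assumptions and the same alphabet, from a one-step Lyapunov inequality that is valid in every stage.
The theorem asserts that a suitable strategy exists, and we use a simpler one than that of \cite{ZamaniYang2026}.
The idea is to keep two upper bounds on the estimation error.
The first is small for small initial states and disturbances, but may grow by a factor $L$ per step.
The second need not be small, but it shrinks by a factor $L/N$ per step, even while the quantizer zooms out.
A weighted geometric mean of the two is both small and contracting.
The only exceptional steps are escapes, and after an escape the mean is bounded in terms of the disturbance alone.

Several ingredients come from earlier work.
Enlarging the range beyond a fixed level after an overflow, and bounding the range at an escape by the disturbance, go back to \cite{LiberzonNesic2007}.
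The cascade from estimation error to plant is used in \cite{SharonLiberzon2012}.
The extra quantization symbol is due to \cite{ZamaniYang2026}; we assign it to the predicted state instead of the origin.
Our geometric mean replaces the comparison of short and long times in \cite[Lemma~4]{ZamaniYang2026}.
A dominating sequence that pays for zooming out in advance appears, for stochastic moment stability, in \cite{Kostina2018}.
Our contribution is the Lyapunov function \eqref{eq:V} and the proof that it permits.
No result from these works is used in the proof.

Sections~\ref{sec:pre} and~\ref{sec:main} state the problem and the theorem.
The strategy is defined in Section~\ref{sec:strat} and analyzed in Section~\ref{sec:proof}, with three lemmas proved in Appendix~\ref{appx:lem}.
An example and concluding remarks follow in Sections~\ref{sec:ex} and~\ref{sec:end}.

\emph{Notation:}
We write $|\cdot|$ for the $\infty$-norm of vectors, $\|\cdot\|$ for the induced matrix norm, and $\|d\|_J$ for the essential supremum of $|d(t)|$ over an interval $J$.
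The class $\KInf$ consists of the continuous increasing bijections of $[0,\infty)$, extended by $\gamma(\infty):=\infty$.
Left limits are written $z(t^-)$.

\section{Problem formulation}\label{sec:pre}
We adopt the setting and terminology of \cite{ZamaniYang2026}.

\subsection{System definition}
The plant is
\begin{equation}\label{eq:lin}
    \dot x = Ax + Bu + Dd, \qquad x(0) = x_0,
\end{equation}
with state $x\in\R^{n_x}$, control $u\in\R^{n_u}$, and disturbance $d\in\R^{n_d}$.
Any measurable, locally essentially bounded $d(\cdot)$ is admissible.
Nothing else is known about $d(\cdot)$ or $x_0$.

\begin{ass}[Stabilizability]\label{ass:stab}
There is a matrix $K$, fixed from now on, for which $A+BK$ is Hurwitz.
\end{ass}

\subsection{Information structure}
Fix a sampling period $\tau_s>0$ and an integer $N>1$.
At each time $t_k=k\tau_s$, $k=0,1,\ldots$, a sensor reads $x(t_k)$ and sends a symbol $i_k\in\{0,1,\ldots,N^{n_x}+1\}$ to the controller.
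The controller must generate $u$ from the symbols received so far.
The data rate is thus $\log_2(N^{n_x}+2)/\tau_s$.

\begin{ass}[Data rate]\label{ass:rate}
$\Lambda:=\|\ee^{A\tau_s}\|<N$.
\end{ass}

\section{Main result}\label{sec:main}
The first assertion below is \cite[Theorem~1]{ZamaniYang2026}.
The second is additional information supplied by our proof.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:stab} and~\ref{ass:rate}, there are a communication and control strategy and functions $\gamma_1,\gamma_2,\gamma_3\in\KInf$ such that, for every $x_0\in\R^{n_x}$ and every admissible $d(\cdot)$, the solution of \eqref{eq:lin} satisfies
\begin{equation}\label{eq:gs}
    |x(t)| \le \gamma_1(|x_0|) + \gamma_2(\|d\|_{[0,\infty)}) \qquad \forall\, t\ge 0
\end{equation}
and
\begin{equation}\label{eq:ag}
    \limsup_{t\to\infty}|x(t)| \le \gamma_3\Big(\limsup_{t\to\infty}|d(t)|\Big).
\end{equation}
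Moreover, for each $\theta\in(0,1)$ with $\Lambda<N^\theta$, the strategy and constants $C,\lambda>0$ can be chosen so that $\gamma_1=\gamma_2=\gamma_3=C\gamma$, where
\begin{equation}\label{eq:gamma}
    \gamma(s) := \max\{s^{1-\theta},\, s^{1+\theta}\},
\end{equation}
and so that \eqref{eq:gs} holds with $\ee^{-\lambda t}\gamma_1(|x_0|)$ in place of $\gamma_1(|x_0|)$.
\end{thm}

As in \cite{ZamaniYang2026}, the upper limit of $|d(t)|$ is the essential one, $\lim_{t\to\infty}\|d\|_{[t,\infty)}$.
An exponent $\theta$ as in the theorem exists by Assumption~\ref{ass:rate}.
Nonlinear gains are to be expected, since finite-gain stabilization of an unstable discrete-time linear plant is impossible at a finite data rate \cite{Martins2006}.

\section{Communication and control strategy}\label{sec:strat}
Fix $\theta$ as in Theorem~\ref{thm:main} and choose a design parameter $L$ with
\begin{equation}\label{eq:L}
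    \max\{1,\Lambda\} < L < N^\theta .
\end{equation}
Divide the cube $[-1,1]^{n_x}$ into $N^{n_x}$ equal cubes of radius $1/N$, and let $\calQ$ consist of their centers together with the point $0$.
Give the points of $\calQ$ distinct labels from $\{1,\ldots,N^{n_x}+1\}$.

The sensor and the controller both store a prediction $x_k^*$ and a radius $E_k>0$, starting from $x_0^*=0$ and $E_0=1$.\footnote{The value $1$, here and in \eqref{eq:out}, can be replaced by any $E_0>0$. This amounts to applying the strategy to $x/E_0$, $u/E_0$, and $d/E_0$, which also satisfy the differential equation in \eqref{eq:lin}.}
Let
\[
    r_k := |x(t_k)-x_k^*|.
\]
We call the state \emph{visible} at $t_k$ if $r_k\le E_k$, and \emph{lost} otherwise.
It \emph{escapes} at $t_{k+1}$ if it is visible at $t_k$ and lost at $t_{k+1}$.

In either case, the symbol $i_k$ determines an estimate $c_k$ of $x(t_k)$ and the next radius, as described below.
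On $[t_k,t_{k+1})$, the controller applies
\begin{equation}\label{eq:ctrl}
    u = K\hat x, \qquad \dot{\hat x} = A\hat x + Bu, \qquad \hat x(t_k)=c_k.
\end{equation}
The next prediction is $x_{k+1}^*:=\hat x(t_{k+1}^-)=\ee^{(A+BK)\tau_s}c_k$.
Both sides can therefore compute $x_{k+1}^*$ and $E_{k+1}$ from $x_k^*$, $E_k$, and $i_k$.

\subsection{Stabilizing stages}
If the state is visible, the sensor sends the label of a point $q\in\calQ$ that minimizes $|x(t_k)-x_k^*-E_kq|$, taking the smallest label in case of a tie.
Both sides set
\begin{equation}\label{eq:in}
    c_k := x_k^*+E_kq, \qquad E_{k+1} := \frac{L}{N}E_k .
\end{equation}
Since $\calQ$ contains $0$ and all the cell centers,
\begin{equation}\label{eq:quant}
    |x(t_k)-c_k| \le \min\{r_k,\, E_k/N\}.
\end{equation}

\subsection{Searching stages}
If the state is lost, the sensor sends $i_k=0$, and both sides set
\begin{equation}\label{eq:out}
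    c_k := x_k^*, \qquad E_{k+1} := LN\bar E_k, \qquad\text{where } \bar E_k:=\max\{E_k,1\}.
\end{equation}
In this case $|x(t_k)-c_k|=r_k$.

\section{Stability analysis}\label{sec:proof}
We bound the estimation error $e:=x-\hat x$ first, and then treat it as an input to the stable system $\dot x=(A+BK)x$.
Define
\[
    \tilde\Lambda := \max_{0\le s\le\tau_s}\|\ee^{As}\|, \qquad
    \Phi := \int_0^{\tau_s}\|\ee^{As}D\|\dd s, \qquad
    \Gamma := 1+\frac{L\Phi}{L-\Lambda}.
\]
To obtain \eqref{eq:gs} and \eqref{eq:ag} together, we start the analysis at an arbitrary sampling time $t_l$ for which
\[
    \omega := \Gamma\|d\|_{[t_l,\infty)}
\]
is finite.
The number $\omega$ is not used by the strategy.
All indices $k$ below satisfy $k\ge l$.

\subsection{Estimation error}
Our first upper bound on $r_k$ is
\[
    z_k := \max\{r_k,\,\omega\}.
\]
It grows by a factor of at most $L$ per step, and it equals $\omega$ at every escape.

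\begin{lem}\label{lem:err}
For every $k\ge l$,
\begin{equation}\label{eq:z}
    z_{k+1}\le Lz_k
\end{equation}
and
\begin{equation}\label{eq:between}
    |e(t)| \le \tilde\Lambda r_k+\omega \qquad \forall\, t\in[t_k,t_{k+1}).
\end{equation}
If the state escapes at $t_{k+1}$, then $z_{k+1}=\omega$.
\end{lem}
\begin{proof}
See Appendix~\ref{appx:err}.
\end{proof}

\subsection{Lyapunov function}
Our second upper bound on $r_k$ is
\begin{equation}\label{eq:W}
    W_k := \begin{cases}
        E_k & \text{if the state is visible at } t_k,\\
        N^2\max\{\bar E_k,\, z_k^2/\bar E_k\} & \text{if the state is lost at } t_k.
    \end{cases}
\end{equation}
To motivate the second line, note that the zoom-out factor $LN$ is $N^2$ times the zoom-in factor $L/N$, and that each zoom-out step divides $z_k/\bar E_k$ by at least $N$.
Multiplying $\bar E_k$ by $N^2\max\{1,(z_k/\bar E_k)^2\}$ thus pays in advance for the rest of the search.

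The Lyapunov function is
\begin{equation}\label{eq:V}
    V_k := z_k^{1-\theta}\,W_k^{\theta}.
\end{equation}
The next two lemmas compare it with the error and show that it contracts up to a disturbance term.

\begin{lem}\label{lem:bnd}
For every $k\ge l$, we have $r_k\le V_k$.
If $k=0$ or the state is lost at $t_k$, then also $V_k\le N^2\gamma(z_k)$.
\end{lem}
\begin{proof}
See Appendix~\ref{appx:bnd}.
\end{proof}

\begin{lem}\label{lem:decay}
With $\nu:=L/N^\theta<1$, for every $k\ge l$,
\begin{equation}\label{eq:decay}
    V_{k+1} \le \max\{\nu V_k,\, N^2\gamma(\omega)\}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{appx:decay}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Lemma~\ref{lem:bnd} and iteration of \eqref{eq:decay} give
\begin{equation}\label{eq:r}
    r_k \le V_k \le \nu^{k-l}V_l + N^2\gamma(\omega) \qquad \forall\, k\ge l.
\end{equation}
By \eqref{eq:lin} and \eqref{eq:ctrl},
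\[
    \dot x = (A+BK)x+v, \qquad v := Dd-BKe.
\]
By Assumption~\ref{ass:stab}, we can choose $M,\lambda>0$ with $\|\ee^{(A+BK)t}\|\le M\ee^{-2\lambda t}$ for all $t\ge0$ and with $\nu\le\ee^{-\lambda\tau_s}$.
For $t\in[t_k,t_{k+1})$, we then have $\nu^{k-l}\le\ee^{\lambda\tau_s}\ee^{-\lambda(t-t_l)}$.
Also, $\|d\|_{[t_l,\infty)}\le\omega\le\gamma(\omega)$.
Hence \eqref{eq:between} and \eqref{eq:r} yield
\[
    |v(t)| \le C_1\big(\ee^{-\lambda(t-t_l)}V_l+\gamma(\omega)\big) \qquad\text{for almost all } t\ge t_l,
\]
where $C_1:=\|D\|+\|BK\|\big(1+\tilde\Lambda(\ee^{\lambda\tau_s}+N^2)\big)$.
By variation of constants, for all $t\ge t_l$,
\begin{equation}\label{eq:master}
\begin{aligned}
    |x(t)| &\le M\ee^{-2\lambda(t-t_l)}|x(t_l)| + M\int_{t_l}^t\ee^{-2\lambda(t-s)}|v(s)|\dd s\\
    &\le C_2\,\ee^{-\lambda(t-t_l)}\big(|x(t_l)|+V_l\big) + C_2\gamma(\omega),
\end{aligned}
\end{equation}
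where $C_2:=M\max\{1,C_1/\lambda\}$.
Set $C:=(2N^2+1)\Gamma^2C_2$, which does not depend on $x_0$, $d(\cdot)$, or $l$.
Since $\Gamma\ge1$, we have $\gamma(\omega)\le\Gamma^2\gamma(\|d\|_{[t_l,\infty)})$.

To prove \eqref{eq:gs}, we may assume $\|d\|_{[0,\infty)}<\infty$ and take $l=0$.
By Lemma~\ref{lem:bnd},
\[
    |x_0| = r_0 \le V_0 \le N^2\gamma(z_0) \le N^2\big(\gamma(|x_0|)+\gamma(\omega)\big),
\]
so \eqref{eq:master} gives
\[
    |x(t)| \le C\ee^{-\lambda t}\gamma(|x_0|) + C\gamma(\|d\|_{[0,\infty)}) \qquad \forall\, t\ge0.
\]

To prove \eqref{eq:ag}, we may assume that its right-hand side is finite, so that $\omega<\infty$ for all large $l$.
For each such $l$, letting $t\to\infty$ in \eqref{eq:master} gives
\[
    \limsup_{t\to\infty}|x(t)| \le C\gamma(\|d\|_{[t_l,\infty)}).
\]
Letting $l\to\infty$ and using the continuity of $\gamma$ completes the proof. \qed

\section{Numerical example}\label{sec:ex}
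We evaluate the design formulas for the example in \cite[Sec.~7]{ZamaniYang2026}, where $A=\operatorname{diag}(1,-1.5)$, $\tau_s=0.1$, and $N=5$.
Here $\Lambda=\ee^{0.1}\approx1.105$ and $5^{1/4}\approx1.495$, so \eqref{eq:L} holds with $\theta=1/4$ and $L=1.2$.
The radius is updated to $0.24E_k$ when the state is visible and to $6\max\{E_k,1\}$ when it is lost.
The contraction factor is $\nu\approx0.80$, and the gains are constant multiples of $\max\{s^{3/4},s^{5/4}\}$.
As for every odd $N$, the point $0$ is already a cell center, so only $N^{n_x}+1=26$ symbols are used.

\section{Conclusion}\label{sec:end}
We reproved the ISS theorem of \cite{ZamaniYang2026} under its original stabilizability and data-rate assumptions.
Once the estimation error is decoupled from the feedback, the theorem reduces to the scalar inequality \eqref{eq:decay}, which also gives explicit gains.
Whether a similar Lyapunov function exists for switched or nonlinear plants is left for future work.

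\appendix
\section{Proofs of technical lemmas}\label{appx:lem}

\subsection{Proof of Lemma~\ref{lem:err}}\label{appx:err}
Subtracting \eqref{eq:ctrl} from \eqref{eq:lin} gives $\dot e=Ae+Dd$ on $[t_k,t_{k+1})$.
The definition of $\omega$ implies $\Phi\|d\|_{[t_l,\infty)}\le(1-\Lambda/L)\omega$, so on this interval
\[
    |e(t)| \le \|\ee^{A(t-t_k)}\|\,|e(t_k)| + \Big(1-\frac{\Lambda}{L}\Big)\omega .
\]
By \eqref{eq:quant} and \eqref{eq:out}, we have $|e(t_k)|\le r_k$ whether the state is visible or lost.
This proves \eqref{eq:between}.
Letting $t\nearrow t_{k+1}$, we also obtain
\begin{equation}\label{eq:step}
    r_{k+1} \le \frac{\Lambda}{L}\,L|e(t_k)| + \Big(1-\frac{\Lambda}{L}\Big)\omega \le \max\{L|e(t_k)|,\,\omega\},
\end{equation}
which implies \eqref{eq:z} because $L>1$.

If the state is visible at $t_k$, then $L|e(t_k)|\le E_{k+1}$ by \eqref{eq:in} and \eqref{eq:quant}.
If in addition $r_{k+1}>E_{k+1}$, then \eqref{eq:step} forces $r_{k+1}\le\omega$, that is, $z_{k+1}=\omega$. \qed

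\subsection{Proof of Lemma~\ref{lem:bnd}}\label{appx:bnd}
If the state is visible, then $W_k=E_k\ge r_k$.
If it is lost, then $W_k\ge z_k\ge r_k$, since $z_k$ is the geometric mean of $\bar E_k$ and $z_k^2/\bar E_k$.
Thus both $z_k$ and $W_k$ are at least $r_k$, and so is $V_k$.

If $k=0$ or the state is lost, then $1\le\bar E_k\le\max\{1,z_k\}$.
Either line of \eqref{eq:W} then gives $W_k\le N^2\max\{1,z_k^2\}$, and hence $V_k\le N^{2\theta}\gamma(z_k)\le N^2\gamma(z_k)$. \qed

\subsection{Proof of Lemma~\ref{lem:decay}}\label{appx:decay}
If the state escapes at $t_{k+1}$, then $V_{k+1}\le N^2\gamma(z_{k+1})=N^2\gamma(\omega)$ by Lemmas~\ref{lem:err} and~\ref{lem:bnd}.
In each of the other three cases, $W_{k+1}\le(L/N)W_k$:
\begin{itemize}
\item If the state is visible at $t_k$ and $t_{k+1}$, this is \eqref{eq:in}.
\item If it is lost at $t_k$ and visible at $t_{k+1}$, then $W_{k+1}=LN\bar E_k=(L/N)N^2\bar E_k\le(L/N)W_k$.
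\item If it is lost at $t_k$ and $t_{k+1}$, then $1\le E_{k+1}<z_{k+1}$, so \eqref{eq:out} and \eqref{eq:z} give
\[
    W_{k+1} = N^2\frac{z_{k+1}^2}{E_{k+1}} \le N^2\frac{L^2z_k^2}{LN\bar E_k} = \frac{L}{N}\,N^2\frac{z_k^2}{\bar E_k} \le \frac{L}{N}W_k .
\]
\end{itemize}
Together with \eqref{eq:z}, this yields $V_{k+1}\le L^{1-\theta}(L/N)^\theta V_k=\nu V_k$. \qed

\end{document}
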